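# Linear Speed-Up for Nonsmooth Stochastic Convex-Concave Optimization by Nested Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $M$ workers can solve a nonsmooth stochastic convex-concave problem $M$ times faster than one worker. With subgradient queries this is impossible in high dimension. With proximal queries to single samples it is possible for minimization, by smoothing and acceleration, but that argument gives nothing for minimax problems. We develop a Parameter-Server algorithm, NestedProx, that achieves the speed-up for minimax problems. For $G$-Lipschitz losses on a domain of diameter $D$, with $K$ queries per worker in each of $R$ rounds, its expected duality gap is
$$O\Big(\frac{GD}{\sqrt{MKR}}\Big)+\tilde O\Big(\frac{GD}{\sqrt K\,R}\Big)$$
in every dimension. We prove a lower bound for all randomized algorithms that matches this up to logarithmic factors. Hence $\tilde\Theta(M)$ communication rounds are necessary and sufficient for a linear speed-up, however long each worker computes between rounds.

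## 1 Introduction

Robust learning, games and constrained learning lead to the stochastic minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big\{F(x,y)=\int f(x,y,\xi)\,P(d\xi)\Big\},\tag{1}$$
where $f$ is convex in $x$, concave in $y$, and possibly nonsmooth. We consider $M$ workers that communicate $R$ times and make $K$ oracle queries each between communications.

Liao, Shen, Duan, Kolar and Tao [1] designed LocalAdaSEG for this setting, aiming at a linear speed-up with little communication. For subgradients bounded by $G$ and with variance $\sigma^2$, their nonsmooth guarantee is
$$\tilde O\big(GD/\sqrt{KR}+\sigma D/\sqrt{MKR}\big).$$
One can always take $\sigma\le G$, so the first term dominates. That term is what one worker achieves alone. There are **three obstacles** to removing it.

First, no subgradient method can remove it. In high dimension every such method has error $\Omega(GD/\sqrt{KR})$, whatever the number of workers [2, Theorem 1], [3]. The standard stronger oracle returns the proximal step of a single sample [2]. This is the implicit step that an extragradient step approximates.

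Second, the known way of parallelizing proximal steps needs acceleration. One replaces each loss by its Moreau envelope, which is $1/\lambda$-smooth and has bias $\lambda G^2$. For minimization, an accelerated minibatch method then has optimization error $\lambda G^2+D^2/(\lambda R^2)$, which is $GD/R$ at the best $\lambda$ [2]. Smooth minimax problems only admit the rate $D^2/(\lambda R)$ [4]. The same calculation then returns $GD/\sqrt R$, with no gain from $M$.

Third, splitting methods save rounds by spending queries. Put $r=GD/\epsilon$ for a target gap $\epsilon$. Splitting on $r^2$ stored samples, with one multiplier per sample, takes about $r$ iterations and $r^3$ queries [5]. The standard bounds for randomized variants that update $b$ multipliers at a time give about $r^2/\sqrt b$ iterations [6, 7, 8]. This is only a square-root speed-up.

These obstacles leave the following question.

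> *Can a nonsmooth stochastic minimax problem be solved with the optimal number of queries and the optimal number of communication rounds **at the same time**?*

We show that it can, up to logarithmic factors in the number of rounds. There are three contributions.

**A work-optimal parallel algorithm.** NestedProx runs a splitting method on the whole population, with one multiplier for every possible sample. It nests Halpern iterations inside one another, so that frequent steps touch few samples and only rare steps touch many. It makes $O(r^2)$ queries in total, the same order as sequential stochastic gradient descent ascent.

**Linear speed-up with few rounds.** The algorithm takes $O(r^2/(MK))+\tilde O(r/\sqrt K)$ rounds (Theorem 1). The leading term of its error depends on the variance, and not on the Lipschitz constant. A variant gives a linear speed-up for arbitrarily heterogeneous workers (Corollary 3).

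**A matching lower bound.** No randomized algorithm with proximal, subgradient and value queries does better by more than logarithmic factors, even with unlimited message size (Theorem 2).

## 2 Related Work

The closest work is that of Woodworth, Wang, Smith, McMahan and Srebro [2], whose oracle model we use. For nonsmooth minimization with proximal queries, they place the optimal error between
$$\frac{GD}{KR}+\frac{GD}{\sqrt{MKR}}\qquad\text{and}\qquad\min\Big\{\frac{GD}{\sqrt{KR}},\ \frac{GD}{R}+\frac{GD}{\sqrt{MKR}}\Big\},$$
and they ask where the truth lies. Our theorems answer this for their active oracle, up to logarithms, and show that minimax problems have the same complexity.

The main novelty is the minimax upper bound. As far as we know it is new even for $K=1$. Appendix A discusses further work and the origin of each technique.

| Method | Oracle | Minimax? | Total queries | Rounds |
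|---|---|---|---|---|
| LocalAdaSEG [1] | subgradient | yes | $Mr^2$ | $r^2/K$ |
| Smoothing and acceleration [2] | proximal | no | $r^2$ | $r^2/(MK)+r$ |
| Splitting with batch $MK\le r^2$, cf. [6, 7, 8] | proximal | yes | $\sqrt{MK}\,r^2$ | $r^2/\sqrt{MK}$ |
| **NestedProx** | proximal | yes | $r^2$ | $r^2/(MK)+r/\sqrt K$ |
| **Lower bound** | proximal | already for minimization | $r^2$ | $r^2/(MK)+r/\sqrt K$ |

*Table 1. Dimension-free cost of reaching gap $GD/r$ on $G$-Lipschitz problems, omitting constants and logarithms.*

## 3 Methodology

### 3.1 Notations and Assumptions

Let $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$ and $z=(x,y)$. Norms on $\mathbb R^d$ are Euclidean, and $\log$ has base two. For a function $u$ of $\xi$ we write $Pu=\int u\,dP$ and $\|u\|^2=\int\|u(\xi)\|^2dP$. The symbol $\mathbb E$ refers to the randomness of the algorithm, and $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. We measure error by
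$$\operatorname{DualGap}(x,y)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$

**Assumption 1 (Domain).** The sets $\mathcal X,\mathcal Y$ are compact and convex, and $\mathcal Z$ has diameter at most $D$. After a translation, $0\in\mathcal Z$.

**Assumption 2 (Convex-Concave Samples).** Each $f(\cdot,\cdot,\xi)$ is continuous and convex-concave on $\mathcal Z$. Each $f(x,y,\cdot)$ is integrable.

**Assumption 3 (Mean and Variance).** There is a measurable selection $g(z,\xi)\in\partial_xf\times\partial_y(-f)$ whose mean $g(z)$ satisfies, for all $z\in\mathcal Z$,
$$\|g(z)\|\le G,\qquad \int\|g(z,\xi)-g(z)\|^2dP\le\sigma^2.$$

If $\|g(z,\xi)\|\le G$ always, as in [1], then Assumption 3 holds with $\sigma=G$.

**Oracle.** For $\lambda>0$ and $a=(a_x,a_y)\in\mathbb R^d$, let $\operatorname{prox}_{\lambda,\xi}(a)$ be the saddle point over $\mathcal Z$ of
$$f(x,y,\xi)+\tfrac1{2\lambda}\|x-a_x\|^2-\tfrac1{2\lambda}\|y-a_y\|^2.$$
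For example, if $f$ depends on one linear form in $x$ and one in $y$, and the domains are balls, this is a four-dimensional problem.

Each worker draws independent samples from $P$. In one round it makes at most $K$ sequential proximal queries, each to a new or an old sample, and then it communicates. A repeated query to an old sample counts like any other.

The algorithm receives $D$ and a guess $\sigma_0>0$ of $\sigma>0$. As in [1], the quality of the guess enters through
$$\gamma=\max\{\sigma/\sigma_0,\ \sigma_0/\sigma\}.$$

### 3.2 NestedProx Algorithm

We rescale $z$ by $1/D$ and $f$ by $1/(\sigma_0D)$, so that $D=\sigma_0=1$.

**States and lifts.** A *state* is a pair $w=(w^z,w^u)$ in the Hilbert space $\mathcal H=\mathbb R^d\times L^2(P;\mathbb R^d)$. The vector $w^u(\xi)$ is the multiplier of sample $\xi$. Given a scale $\rho>0$ and a state $c$, the *lift* of $z\in\mathbb R^d$ is the state $W_{\rho,c}(z)=(z,u)$ with
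$$u(\xi)=c^u(\xi)+\rho\Big(z-\operatorname{prox}_{1/\rho,\xi}\big(z+c^u(\xi)/\rho\big)\Big).\tag{2}$$
We write $\operatorname{Avg}_b(w)$ for the average of $w^u(\xi)$ over $b$ fresh samples. Throughout, $\theta=1/18$.

> **Algorithm 1.** NestedProx$(r)$, where $r=2^S$.
>
> 1. Set $c_0=\hat w_0=0\in\mathcal H$ and $\mu_0=0\in\mathbb R^d$.
> 2. For $s=0,\dots,S$, with $\rho_s=2^{-s}r$:
>    - $z_{s+1}=\operatorname{Solve}(\rho_s,1,c_s,\hat w_s,\mu_s)$;
>    - $\hat w_{s+1}=W_{\rho_s,c_s}(z_{s+1})$ and $c_{s+1}=(c_s+\hat w_{s+1})/2$;
>    - $\mu_{s+1}=\mu_s+\operatorname{Avg}_{(24\rho_s)^2}(\hat w_{s+1}-\hat w_s)$.
> 3. Output the projection $\bar z$ onto $\mathcal Z$ of $\ z_{S+1}-\sum_{s=0}^S(\mu_{s+1}-\mu_s)/\rho_s$.

> **Algorithm 2.** Solve$(\rho,\Lambda,c,\hat w,\mu)$.
>
> **If $\rho\le\sqrt K$ (local call):**
>
> 1. Set $\eta=\theta^2/(6\rho)$, $n=\lceil12\rho^2/\theta^4\rceil$ and $z_0=\hat w^z$.
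> 2. For $t=0,\dots,n-1$, take a fresh sample $\xi_t$ and set $z_{t+1}=z_t-\eta\chi_t$, where
> $$\chi_t=(z_t-c^z)/\rho+\big(W_{\rho,c}(z_t)-\hat w\big)^u(\xi_t)+\mu.$$
> 3. Return $z_t$ for a uniformly random $t\in\{0,\dots,n-1\}$.
>
> **Otherwise (recursive call):**
>
> 1. Set $B=\min\{2\Lambda^{1/4},\rho/\sqrt K\}$, $\rho'=\rho/B$, $n=\lceil200B\rceil$, $b=\lceil48^2n^3\rho'^2\rceil$ and $w_0=\hat y_0=\hat w$.
> 2. For $k=0,\dots,n-1$:
>    - $c_k=c/B+(1-1/B)w_k$ and $\mu_k=\mu+\operatorname{Avg}_b(\hat y_k-\hat w)$;
>    - $z_k=\operatorname{Solve}(\rho',\Lambda B,c_k,\hat y_k,\mu_k)$ and $y_k=W_{\rho',c_k}(z_k)$;
>    - $w_{k+1}=\dfrac{w_0+(k+1)y_k}{k+2}$ and $\hat y_{k+1}=y_k+w_{k+1}-w_k$.
> 3. Return $z_{n-1}$.

**What Solve computes.** Solve approximates a resolvent of the population problem, with step $\rho$ and center $c$. The state $\hat w$ is a warm start, and $\mu$ estimates $P\hat w^u$. The number $\Lambda$ records how much the scale has shrunk since the top of the recursion.

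**The Parameter-Server implementation.** The server stores only vectors in $\mathbb R^d$. Each sample is *consumed* once, in an average or in a step of a local call. The order of consumption is fixed in advance.

When a call forms a lift, the server broadcasts $z$. The workers then evaluate (2) on the samples that this call and its subcalls have yet to consume. A lift in Algorithm 1 is evaluated on all unconsumed samples. Linear combinations of states need no queries.

A call returns only a vector, so its internal states are never needed on any other sample. Nothing about a sample is reported before it is consumed. It is therefore independent of every state formed up to that moment, which is what "fresh" means above.

### 3.3 Convergence Results

**Theorem 1 (Upper Bound).** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, let $r\ge1$ be a power of two, and put $Q=\lceil r/\sqrt K\rceil$. Then NestedProx satisfies*
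$$\mathbb E[\operatorname{DualGap}(\bar z)]\le C\gamma\Big(\frac{\sigma D}{r}+\frac{GD}{r^2}\Big).\tag{3}$$
*It makes at most $Cr^2$ queries in total and uses at most*
$$C\Big(\frac{r^2}{MK}+Q\log^{24}(2Q)\Big)\tag{4}$$
*rounds. In each round a worker exchanges $O(1)$ vectors of $\mathbb R^d$ with the server.*

*Consequently, given $R\ge2C$ rounds, the largest $r$ for which (4) is at most $R$ yields*
$$\mathbb E[\operatorname{DualGap}(\bar z)]=O\Big(\frac{\gamma\sigma D}{\sqrt N}+\frac{\gamma GD}{N}\Big),\qquad N=\min\Big\{MKR,\ \frac{KR^2}{\log^{48}(2R)}\Big\}.\tag{5}$$

**Theorem 2 (Lower Bound).** *Fix $M,K,R,\sigma,D$ and let $d$ be sufficiently large. Consider any randomized algorithm in the model of Section 3.1. Allow it messages of any size, and let each query also return a value and a subgradient of the sample at a chosen point of $\mathcal Z$. There is an instance with $\mathcal X$ a ball of diameter $D$, $\mathcal Y$ a single point, and every $f(\cdot,\xi)$ convex and $\sigma$-Lipschitz, on which*
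$$\mathbb E[\operatorname{DualGap}(\bar z)]=\Omega\Big(\frac{\sigma D}{\sqrt{MKR}}+\frac{\sigma D}{\sqrt K\,R\log(2M)}\Big).$$

The two theorems match up to logarithms whenever $\sigma\le G\le\sigma\sqrt N$. This includes the class of $G$-Lipschitz losses.

**Corollary 3 (Heterogeneous Case).** *Suppose worker $m$ samples from its own distribution $P_m$, and Assumptions 1–3 hold for $P=\frac1M\sum_mP_m$. Then (3) can be achieved with $O(r^2)$ queries, in an expected number of rounds*
$$O\Big(\frac{r^2}{MK}+r\log^{24}(2r)\log(2M)\Big).$$

Here $\sigma^2$ includes the variance between workers.

**Remark 1 (Baseline: LocalAdaSEG).** Suppose subgradients are bounded by $G$, and let $G_0$ be the guess of $G$ used in [1]. Take $\sigma=G$ and $\sigma_0=G_0$, so that our $\gamma$ equals theirs. Their bound is $\tilde O(\gamma GD/\sqrt{KR})$. Once $R\ge\max\{2C,M\log^{48}(2M)\}$, ours is $O(\gamma GD/\sqrt{MKR})$, with no logarithmic factor.

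**Remark 2 (On the choice of $K$).** Fix the number $T=KR$ of queries per worker. By Theorem 1, the rate $GD/\sqrt{MT}$ survives up to $K=T/(M\operatorname{polylog}M)$. By Theorem 2, it requires $R=\Omega(M/\log^2(2M))$. Neither threshold on $R$ depends on $T$ or $d$.

**Proof Sketch of Theorem 1.** An error $e$ in the mean multiplier moves a resolvent of scale $\rho$ by at most $\rho\|e\|$. With the warm start as a control variate, about $\rho^2$ samples therefore give constant relative accuracy.

A resolvent of scale $\rho$ reduces to $O(B)$ resolvents of scale $\rho/B$ by Halpern's iteration. Extrapolated warm starts make constant relative accuracy sufficient in these subcalls. The number of subcalls grows like $B$, while the sample requirement of each falls like $B^{-2}$. This saving pays for ever larger ratios $B$ deeper in the recursion.

The recursion thus has $O(\log\log Q)$ levels, each losing a constant factor in rounds. It ends at scale $\sqrt K$, where $O(K)$ sequential steps suffice. Algorithm 1 converts constant relative accuracy into a small duality gap at geometrically decreasing cost.

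## 4 Conclusion

With proximal queries, nonsmooth minimax problems have the same complexity under intermittent communication as nonsmooth minimization, up to logarithms. A linear speed-up takes $\tilde\Theta(M)$ rounds.

This is a complexity result. The constants are very large, the exponent 24 is not optimized, and we report no experiments. The method needs convex-concave samples, exact proximal steps and repeated queries to stored samples. It tolerates a wrong guess $\sigma_0$ but does not learn $\sigma$. We leave open whether one query per sample can suffice, and how the heterogeneous rate improves when the workers are similar.

## Appendix A. Related Works

**Distributed algorithms.** The bounds in [9, 10] concern smooth minimax problems and Lipschitz operators. For affine operators, local extragradient steps commute with averaging [11]. Smooth minimization is treated in [12], and with sample reuse in [13]. Sliding [14] reduces communication for nonsmooth minimax problems, but it remains subject to the subgradient lower bound. Gaussian smoothing gives parallel speed-ups for nonsmooth minimization that depend on the dimension [15].

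**Stochastic proximal algorithms.** Variance-reduced proximal methods for saddle problems and monotone inclusions appear in [7, 16], under smoothness or similarity assumptions. For minimization, we expect that smoothing and the accelerated method of [17] also give the rate in our abstract up to logarithms. That route meets the second obstacle of Section 1 for minimax problems.

**Origin of the techniques.** The potential function for Halpern's iteration [18] is standard [19]. Extrapolated warm starts for its resolvents, and the square-summability of their errors, are due to [20, 21] in deterministic higher-order optimization. The paper [20] also nests several Halpern layers. Our Lemma 6 is a version of their estimate for arbitrary evaluation errors.

Algorithm 1 uses recursive regularization [22, 23]. Local calls use the control variate of SVRG [24], run on one machine at a time as in [2, 17]. Estimating differences between levels is in the spirit of multilevel Monte Carlo [25]. The lower bound combines the chains of [2, 26] with rarely informative samples, as in [12].

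What we add is the recursion on population multipliers, in which each level maintains its states only on the samples it will consume. Together with the schedule of ratios, this makes work and rounds small simultaneously.

## Appendix B. Proof of Theorems

For $p=(x,y)\in\mathcal Z$, write $u\in A_\xi(p)$ if
$$f(x,y',\xi)-f(x',y,\xi)\le\langle u,p-z'\rangle\quad\text{for all }z'=(x',y')\in\mathcal Z.\tag{6}$$
Adding two such inequalities shows that $A_\xi$ is monotone. The optimality conditions give $p=\operatorname{prox}_{\lambda,\xi}(a)$ if and only if $(a-p)/\lambda\in A_\xi(p)$. Hence $(z,u)=W_{\rho,c}(z)$ if and only if
$$u(\xi)\in A_\xi\big(z+(c^u(\xi)-u(\xi))/\rho\big)\quad\text{for almost every }\xi.\tag{7}$$

A map $\mathcal T$ is *firmly nonexpansive* if $\|\mathcal Tw-\mathcal Tw'\|^2\le\langle\mathcal Tw-\mathcal Tw',w-w'\rangle$. In that case $I-\mathcal T$ is firmly nonexpansive too.

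**Lemma 4 (Resolvents).**

(a) *If $(z,u)=W_{\rho,c}(z)$ and $(z',u')=W_{\rho,c'}(z')$, then*
$$\|u-u'\|^2\le\rho\langle P(u-u'),z-z'\rangle+\langle u-u',c^u-c'^u\rangle.$$

(b) *For every $e\in\mathbb R^d$ there is exactly one state $J^e_\rho(c)=(z,u)$ with*
$$(z,u)=W_{\rho,c}(z),\qquad Pu+e=(c^z-z)/\rho.\tag{8}$$
*The map $J^e_\rho$ is firmly nonexpansive, and*
$$\|J^e_\rho(c)-J^{e'}_\rho(c')\|\le\|c-c'\|+\rho\|e-e'\|.$$

(c) *Let $w=(z,u)$ and $c-w=B(c'-w)$ with $B\ge1$. Then $w=W_{\rho,c}(z)$ if and only if $w=W_{\rho/B,c'}(z)$. Likewise, $w=J^e_\rho(c)$ if and only if $w=J^e_{\rho/B}(c')$.*

*Proof.* For (a), apply monotonicity to (7) and integrate.

By (a), the map $z\mapsto z+\rho P[W_{\rho,c}(z)^u]$ is Lipschitz and strongly monotone. It is therefore a bijection of $\mathbb R^d$, which gives existence and uniqueness in (b). For $w=J_\rho^e(c)$ and $w'=J_\rho^{e'}(c')$, substituting (8) into (a) gives
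$$\|w-w'\|^2\le\langle w-w',c-c'\rangle-\rho\langle z-z',e-e'\rangle.$$
This proves the rest of (b).

For (c), conditions (7) and (8) depend on $(\rho,c)$ only through $(c-w)/\rho$. ∎

**Lemma 5 (Guarantee of Solve).** *Let $\rho,\Lambda\ge1$. Put $e=\mu-P\hat w^u$, $w^*=J^e_\rho(c)$ and $\delta=\|\hat w-w^*\|$. The output $z$ of $\operatorname{Solve}(\rho,\Lambda,c,\hat w,\mu)$ satisfies*
$$\operatorname{rms}\big(W_{\rho,c}(z)-w^*\big)\le\theta\delta.$$

*Proof.* We use induction on the height of the call in the recursion.

**Step 1. Local calls.** Write $w^*=(z^*,u^*)$, $W_{\rho,c}(z_t)=(z_t,u_t)$ and $\Phi_t=\|z_t-z^*\|^2+\|u_t-u^*\|^2$. By (8),
$$\chi_t=\frac{z_t-z^*}{\rho}+(u_t-u^*)(\xi_t)+\big[(u^*-\hat w^u)(\xi_t)-P(u^*-\hat w^u)\big].$$
Let $\mathbb E_t$ denote expectation given the past. The bracket has mean zero and second moment at most $\delta^2$. Lemma 4(a) and $\rho\ge1$ give
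$$\langle\mathbb E_t\chi_t,z_t-z^*\rangle\ge\Phi_t/\rho,\qquad\mathbb E_t\|\chi_t\|^2\le3\Phi_t+3\delta^2.$$
Since $3\eta\le1/\rho$,
$$\mathbb E\|z_{t+1}-z^*\|^2\le\mathbb E\|z_t-z^*\|^2-\frac\eta\rho\mathbb E\Phi_t+3\eta^2\delta^2.$$
Summing, and using $\|z_0-z^*\|\le\delta$, gives
$$\frac1n\sum_{t<n}\mathbb E\Phi_t\le\Big(\frac{\rho}{\eta n}+3\eta\rho\Big)\delta^2\le\theta^2\delta^2.$$

**Step 2. The map iterated by a recursive call.** Define
$$\mathcal Tw=J^e_{\rho'}\big(c/B+(1-1/B)w\big).$$
It is firmly nonexpansive by Lemma 4(b). Lemma 4(c) gives $\mathcal Tw^*=w^*$ and $\mathcal Tw=J^e_\rho\big(c+(B-1)(w-\mathcal Tw)\big)$. Therefore
$$\|\mathcal Tw-w^*\|\le(B-1)\|w-\mathcal Tw\|.\tag{9}$$
The iterates of the call have the form treated in Lemma 6, with errors $\varepsilon_k=y_k-\mathcal Tw_k$. We use the notation $h_k,\pi_k,a_k,\mathcal E,\mathcal P$ of that lemma.

**Step 3. Show $\operatorname{rms}(\mathcal E)\le\delta$.** Let $\nu_k=\mu_k-P\hat y_k^u-e$. This is the sampling error of $\operatorname{Avg}_b(\hat y_k-\hat w)$. By Lemma 6(iii),
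$$\operatorname{rms}(\nu_k)\le\frac{\operatorname{rms}(\hat y_k-\hat w)}{\sqrt b}\le\frac{4(\delta+\operatorname{rms}(\mathcal E))}{\sqrt b}.$$
The $k$-th subcall has target $J^{e+\nu_k}_{\rho'}(c_k)$, which lies within $\rho'\|\nu_k\|$ of $\mathcal Tw_k$. Apply the induction hypothesis conditionally on the inputs of that subcall. The triangle inequality gives
$$\operatorname{rms}(\varepsilon_k)\le\theta\operatorname{rms}(\pi_k)+(1+\theta)\rho'\operatorname{rms}(\nu_k).$$
All these second moments are finite by induction on $k$, because $w_k$ and $\hat y_k$ are Lipschitz functions of the earlier errors.

Now use Minkowski's inequality, $\sum_{k<n}a_k\le n^3$, Lemma 6(ii) and the choice of $b$:
$$\begin{aligned}\operatorname{rms}(\mathcal E)&\le\theta\operatorname{rms}(\mathcal P)+8\rho'\sqrt{n^3/b}\,\big(\delta+\operatorname{rms}(\mathcal E)\big)\\&\le\frac{3\delta+9\operatorname{rms}(\mathcal E)}{18}+\frac{\delta+\operatorname{rms}(\mathcal E)}6.\end{aligned}$$
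Rearranging proves the claim.

**Step 4. The returned point.** Let $k=n-1$. By Lemma 4(c), $y_k=W_{\rho,\tilde c}(z_k)$ with $\tilde c=c+(B-1)(w_k-y_k)$. Lemma 4(a) then gives
$$\|W_{\rho,c}(z_k)-y_k\|\le(B-1)(\|h_k\|+\|\varepsilon_k\|).$$
By (9), $\|y_k-w^*\|\le\|\varepsilon_k\|+(B-1)\|h_k\|$. Add these bounds, and use Lemma 6(i) and $n\|\varepsilon_k\|\le\mathcal E$:
$$\|W_{\rho,c}(z_k)-w^*\|\le B(2\|h_k\|+\|\varepsilon_k\|)\le\frac Bn(4\delta+7\mathcal E).$$
By Step 3, the root mean square is at most $11\delta/200\le\theta\delta$. ∎

### B.1 Proof of Theorem 1

We work in the units $D=\sigma_0=1$. For Algorithm 1 define
$$e_s=\mu_s-P\hat w_s^u,\quad\nu_s=e_{s+1}-e_s,\quad w_s^*=J^{e_s}_{\rho_s}(c_s),\quad\delta_s=\operatorname{rms}(\hat w_s-w^*_s).$$

**Step 1. Show $\delta_0\le3(1+\sigma)$.** Write $w_0^*=J^0_r(0)=(z,u)$. Then $z=-rPu$, and $u(\xi)\in A_\xi(p(\xi))$ for $p=z-u/r$. The point $Pp=-(r+1/r)Pu$ lies in $\mathcal Z$, so $\|Pu\|\le1/r$ and $\|z\|\le1$.

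Put $\kappa=\|u-Pu\|$. Since $p-Pp=-(u-Pu)/r$, Lemma 7 gives
$$0\le\operatorname{DualGap}(Pp)\le(1-\kappa^2+\sqrt2\sigma\kappa)/r.$$
Thus $\kappa\le1+\sqrt2\sigma$, and $\delta_0\le\|z\|+\|Pu\|+\kappa\le3(1+\sigma)$.

**Step 2. Show $\delta_s\le8^{-s}\delta_0$.** Lemma 5 gives $\operatorname{rms}(\hat w_{s+1}-w_s^*)\le\theta\delta_s$. The vector $\nu_s$ is the sampling error of an average over $(24\rho_s)^2$ samples. Hence
$$\operatorname{rms}(\hat w_{s+1}-\hat w_s)\le2\delta_s,\qquad\operatorname{rms}(\nu_s)\le\frac{\delta_s}{12\rho_s}.\tag{10}$$
By Lemma 4(c), $w_s^*=J^{e_s}_{\rho_s/2}((c_s+w_s^*)/2)$. So Lemma 4(b) gives
$$\|w_{s+1}^*-w_s^*\|\le\tfrac12\|\hat w_{s+1}-w_s^*\|+\tfrac12\rho_s\|\nu_s\|.$$
Therefore $\delta_{s+1}\le(\frac32\theta+\frac1{24})\delta_s=\delta_s/8$.

**Step 3. Prove (3).** Let $v_s=(c_s-\hat w_s)/\rho_s$ for $0\le s\le S+1$, where $\rho_{S+1}=1/2$. Then $v_0=0$ and
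$$v_{s+1}=\frac{c_s-\hat w_{s+1}}{\rho_s}=v_s-\frac{\hat w_{s+1}-\hat w_s}{\rho_s}.\tag{11}$$
Put $u=\hat w^u_{S+1}$ and $p=z_{S+1}+v^u_{S+1}$. By (7), $u(\xi)\in A_\xi(p(\xi))$. Summing the geometric series from (10) gives
$$\operatorname{rms}(u)\le3\delta_0,\qquad\operatorname{rms}(v_s)\le3\delta_0/r,\qquad\operatorname{rms}(e_S)\le\delta_0/r.$$
In particular $\operatorname{rms}(p-Pp)\le3\delta_0/r$.

Since $\rho_S=1$, equation (8) reads
$$P[(w_S^*)^u]=-e_S+v_S^z+(\hat w_S-w_S^*)^z.$$
Using $\delta_S\le\delta_0/r^3$, we obtain
$$\operatorname{rms}(Pu)\le\theta\delta_S+\delta_0/r+3\delta_0/r+\delta_S\le6\delta_0/r.$$

By (11), the point projected in the last line of Algorithm 1 equals $Pp-\sum_s\nu_s/\rho_s$. As $Pp\in\mathcal Z$,
$$\operatorname{rms}(\bar z-Pp)\le\sum_s\frac{\delta_s}{12\rho_s^2}\le\frac{\delta_0}{r^2}.$$
Lemma 7 and the Cauchy–Schwarz inequality now give
$$\mathbb E[\operatorname{DualGap}(\bar z)]\le\frac{6\delta_0}r+(3\delta_0+\sqrt2\sigma)\frac{3\delta_0}{r}+\frac{\sqrt2G\delta_0}{r^2}.$$
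Insert Step 1 and return to the original units. The bound becomes
$$O\Big(\frac{(\sigma_0+\sigma)^2D}{\sigma_0r}+\Big(1+\frac\sigma{\sigma_0}\Big)\frac{GD}{r^2}\Big),$$
which implies (3).

**Step 4. Count the queries.** Consider the call made by Algorithm 1 at scale $\rho=\rho_s$. If $\rho\le\sqrt K$, it uses $O(\rho^2)$ samples and queries.

Otherwise put $Q_s=\rho/\sqrt K$. Calls at depth $j$ have scale $\rho/\Lambda_j$, where
$$\Lambda_0=1,\qquad\Lambda_j=\min\{2\Lambda_{j-1}^{5/4},Q_s\}.$$
Local calls occur at the first depth $J$ with $\Lambda_J=Q_s$. For $j<J$ we have $\log\Lambda_j=4((5/4)^j-1)$.

A call at depth $j-1$ has ratio $B_j=\Lambda_j/\Lambda_{j-1}\le2\Lambda_{j-1}^{1/4}$ and makes $n_j\le201B_j$ subcalls. So there are at most $201^j\Lambda_j$ calls at depth $j$.

Charge to each call at depth $j\ge1$ the samples of the average that precedes it. If the call is local, charge its own samples as well. Each call is charged $O(B_j^3\rho^2/\Lambda_j^2)$ samples. The total charged to depth $j$ is
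$$O\big(201^j\rho^2B_j^2/\Lambda_{j-1}\big)=O\big(201^j\rho^2\Lambda_{j-1}^{-1/2}\big).$$
Within this recursion, such a sample is queried only by the lifts of its $j$ enclosing calls and by at most one local step. That is at most $1+n_1+\dots+n_j=O(j\Lambda_{j-1}^{1/4})$ queries. The numbers of samples and of queries are thus both
$$O\Big(\rho^2\sum_{j=1}^Jj\,201^j\Lambda_{j-1}^{-1/4}\Big)=O\Big(\rho^2\sum_{j\ge1}j\,201^j\,2^{-(5/4)^{j-1}}\Big)=O(\rho^2).$$

Stage $s$ of Algorithm 1 therefore consumes $O(4^{-s}r^2)$ samples. Each receives at most $s+1$ further queries from the lifts in Algorithm 1. The total is $O(r^2)$.

**Step 5. Count the rounds.** Call stage $s$ *late* if $\rho_s\le\sqrt K$, and *early* otherwise. The $i$-th late stage consumes $O(4^{-i}K)$ samples, each queried $O(i)$ times after the late stages begin. Give all these samples to worker 1. It runs the late stages alone in $O(1)$ rounds.

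List the other samples in order of consumption. Cut the list into blocks of $K$ and deal the blocks to the workers cyclically. The operations of the early stages then have the following costs.

- A lift concerns $L$ consecutive samples for some $L$. Each worker holds at most $L/M+O(K)$ of them, so it takes $L/(MK)+O(1)$ rounds.
- An average takes one round, in which each worker sends a partial sum.
- A local call meets $O(1)$ blocks. Their owners run it in turn in $O(1)$ rounds, with the output index drawn in advance.

Each of these rounds moves $O(1)$ vectors per worker. By Step 4, the values of $L$ sum to $O(r^2)$. The number of operations is at most a constant times the number of calls.

In an early stage, $\Lambda_{J-1}<Q_s$ implies $(5/4)^{J-1}\le\log(2Q_s)$. Since $201<(5/4)^{24}$, that stage has at most
$$2\cdot201^JQ_s=O\big(Q_s\log^{24}(2Q_s)\big)$$
calls. Summing over $s$ proves (4).

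Finally, if $R\ge2C$ then $r=1$ is admissible. Let $r$ be the largest admissible value. At $2r$, one of the two terms of (4), with its factor $C$, exceeds $R/2$. If it is the first, then $r^2=\Omega(MKR)$. If it is the second, then $Q'=\lceil2r/\sqrt K\rceil\ge2$, and
$$4r/\sqrt K\ge Q'=\Omega\big(R/\log^{24}(2R)\big).$$
In both cases $r^2=\Omega(N)$, which proves (5). ∎

### B.2 Proof of Theorem 2

By scaling, let $\mathcal X$ be the unit ball. We may assume that each worker has a list of $KR$ samples. It suffices to prove the two terms separately.

**Step 1. The statistical term.** Take $f(x,\xi)=\sigma\xi x_1$, where $\xi\in\{\pm1\}$ has mean $\epsilon$ or $-\epsilon$, and $\epsilon=1/(4\sqrt{MKR})$. By Pinsker's inequality, the two laws of all the samples have total variation distance at most $1/2$. So under one of them $\bar x_1\cdot P\xi\ge0$ with probability at least $1/4$. On that event the gap is at least $\sigma\epsilon$.

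**Step 2. The instance for the second term.** Let $H$ be a large integer, and put
$$q=\frac1{4K},\quad n=\lceil4R\log(2M)\rceil,\quad\tau=\frac1{32n\sqrt{H(n+1)}},\quad\alpha=\frac{\sigma}{4\sqrt{Hnq}}.$$
Draw a uniformly random orthonormal family $(v_{ij})$ with $1\le i\le H$ and $0\le j\le n$. Write $t_{ij}=\langle v_{ij},x\rangle$.

A sample is an array of bits $\beta_{ij}$, $1\le j\le n$. Its law is that of independent Bernoulli$(q)$ bits, conditioned on having at most $2Hnq$ ones. Define
$$f(x,\beta)=\alpha\sum_{i=1}^H\Big[-\frac q2t_{i0}+\sum_{j=1}^n\beta_{ij}\,(t_{i,j-1}-t_{ij}-3\tau)_+\Big].$$
We call the term with $\beta_{ij}$ *link $j$ of chain $i$*. The oracle uses the derivative $\mathbf 1\{t>0\}$ for $t_+$. The Lipschitz constant is at most $\alpha(\frac q2\sqrt H+2\sqrt{2Hnq})\le\sigma$.

By Chebyshev's inequality, the conditioning removes probability at most $1/(Hnq)$. Choose $H$ so large that each bit has mean at least $q/2$, and that all $MKR$ samples can be coupled with unconditioned arrays outside an event of probability $1/16$.

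**Step 3. An idealized run.** Run the algorithm with the unconditioned arrays and the following oracle. The *predecessors* of a query are the queries of earlier rounds and the earlier queries of the same worker.

In chain $i$, the input level $k_i$ of a query is the largest output level of its predecessors, or $0$ if there are none. Its output level $k_i'$ is the largest $j\in[k_i,n]$ such that the queried sample has $\beta_{i,k_i+1}=\dots=\beta_{ij}=1$. The oracle answers with the links $j>k_i'$ deleted from each chain $i$.

A query reads, in chain $i$, only bits of its sample with index at most $k_i'+1$. Consider the bits with index above its input level $k_i$. Any of them that a predecessor has read has index $k_i+1$ and equals zero. The unread bits are still independent Bernoulli$(q)$ variables. So, given everything its predecessors have read,
$$\Pr(k_i'-k_i\ge l)\le q^l,\qquad\mathbb E\,2^{k_i'-k_i}\le1+\frac q{1-2q}\le1+2q.$$

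Let $X_m$ be the gain of worker $m$ in chain $i$ during one round. Then $\mathbb E2^{X_m}\le(1+2q)^K\le2$, so Jensen's inequality gives $\mathbb E\max_mX_m\le\log(2M)$. The final level of chain $i$ thus has mean at most $n/4$. If $\mathcal S$ is the set of chains that reach level $n$, then
$$\mathbb E\sqrt{|\mathcal S|/H}\le1/2.\tag{12}$$

**Step 4. The idealized run is the true run with probability at least $7/8$.** Fix $(i,j)$ with $j\ge1$. Condition on the bits, on the algorithm's coins, and on all vectors of the family other than $v_{ij}$. By induction over the queries, this determines which queries have $k_i'<j$, together with their inputs and answers. It also determines the output if the final level of chain $i$ is below $j$.

Let $x$ be the proximal point or the subgradient query point of such a query, or be that output. Then $\|x\|\le1$, and $v_{ij}$ is uniform on the unit sphere orthogonal to the other vectors. Hence
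$$\Pr(|\langle v_{ij},x\rangle|>\tau)\le\frac{1}{\tau^2(d-H(n+1))}.$$
For large $d$, the union of these events over all queries, the output and all $(i,j)$ has probability at most $1/16$.

Suppose none of them occurs, and consider any query. Its first deleted link in chain $i$ has coefficient zero. Every later deleted link has $t_{i,j-1}-t_{ij}\le2\tau$ at the relevant point $x$, so it vanishes near $x$. Deleting the links therefore changes neither the value nor the subgradient. By convexity it does not change the proximal point either. If the coupling of Step 2 also succeeds, the two runs coincide.

**Step 5. The gap.** Put
$$\Delta=\frac{\alpha q}2\sqrt{\frac H{n+1}}=\frac{\sigma}{16\sqrt{Kn(n+1)}}.$$
At the unit vector proportional to $\sum_{ij}v_{ij}$, all links vanish and $F=-\Delta$.

Each bit has mean at least $q/2$. By telescoping, chain $i$ contributes at least $-\frac{\alpha q}2(t_{ij}+3n\tau)$ to $F(x)$, for every $j$. Apply this at the output, on the good event of Step 4. For $i\notin\mathcal S$, take $j=n$ and use $t_{in}\le\tau$. For $i\in\mathcal S$, average over $j$ and use the Cauchy–Schwarz inequality. This gives
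$$F(\bar x)\ge-\frac{\alpha q}2\Big(\sqrt{\frac{|\mathcal S|}{n+1}}+4nH\tau\Big)=-\Delta\Big(\sqrt{|\mathcal S|/H}+\frac18\Big).$$
The gap is always nonnegative, and the good event fails with probability at most $1/8$. By (12),
$$\mathbb E[\operatorname{DualGap}(\bar z)]\ge\Delta\Big(1-\frac12-\frac18-\frac18\Big)=\frac\Delta4.$$
This is an average over the family $(v_{ij})$, so the bound holds for some fixed family. ∎

### B.3 Proof of Corollary 3

Replace $K$ by $1$ in Algorithm 2. Assign every sample to an independent, uniformly random worker, who draws it from its own distribution. The samples are then independent with law $P$, so (3) and the query count are unchanged.

By Step 5 of Appendix B.1 there are $O(r\log^{24}(2r))$ operations. Each average and each local call takes $O(1)$ rounds. If worker $m$ holds $L_m$ of the $L$ samples in a lift, then
$$\mathbb E\max_mL_m\le\ln\sum_m\mathbb E\exp(L_m)\le\ln M+2L/M.$$
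The lift takes $O(1+\max_mL_m/K)$ rounds, and the values of $L$ sum to $O(r^2)$. Summing over the operations proves the claim. ∎

## Appendix C. Helper Lemmas

**Lemma 6 (Inexact Halpern iteration).** *Let $\mathcal T$ be firmly nonexpansive on a Hilbert space, with fixed point $w^*$. Put $\delta=\|w_0-w^*\|$ and $\hat y_0=w_0$. For arbitrary errors $\varepsilon_k$, let*
$$y_k=\mathcal Tw_k+\varepsilon_k,\qquad w_{k+1}=\frac{w_0+(k+1)y_k}{k+2},\qquad\hat y_{k+1}=y_k+w_{k+1}-w_k.$$
*Define $h_k=w_k-\mathcal Tw_k$, $\pi_k=\hat y_k-\mathcal Tw_k$, $a_k=(k+1)(k+2)$, and*
$$\mathcal E^2=\sum_{k<n}a_k\|\varepsilon_k\|^2,\qquad\mathcal P^2=\sum_{k<n}a_k\|\pi_k\|^2.$$
*Then, for all $k<n$:*

(i) $(k+1)\|h_k\|\le2\delta+3\mathcal E$;

(ii) $\mathcal P\le3\delta+9\mathcal E$;

(iii) $\|\hat y_k-w_0\|\le4(\delta+\mathcal E)$.

*Proof.* Since $\sum_k1/a_k\le1$, we have $\sum_{k<n}\|\varepsilon_k\|\le\mathcal E$. By nonexpansiveness and induction, all $w_k$ and $y_k$ lie within $\delta+\mathcal E$ of $w^*$. This gives (iii).

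Put $\omega_k=w_k-w_0$ and $\Delta_k=h_{k+1}-h_k$. The update gives two expressions for one step:
$$w_{k+1}-w_k=\varepsilon_k-h_k-\frac{\omega_{k+1}}{k+1}=\frac{(k+1)(\varepsilon_k-h_k)-\omega_k}{k+2}.$$
We have $\|\Delta_k\|^2\le\langle h_{k+1}-h_k,w_{k+1}-w_k\rangle$. Pair $h_{k+1}$ with the first expression and $h_k$ with the second, and multiply by $a_k$:
$$\begin{aligned}a_k\|\Delta_k\|^2\le{}&-a_k\langle h_{k+1},h_k\rangle+(k+1)^2\|h_k\|^2-(k+2)\langle h_{k+1},\omega_{k+1}\rangle\\&+(k+1)\langle h_k,\omega_k\rangle+a_k\langle\Delta_k,\varepsilon_k\rangle+(k+1)\langle h_k,\varepsilon_k\rangle.\end{aligned}$$
Let $V_k=k(k+1)\|h_k\|^2+2(k+1)\langle h_k,\omega_k\rangle$, so that $V_0=0$. Substituting $2\langle h_{k+1},h_k\rangle=\|h_{k+1}\|^2+\|h_k\|^2-\|\Delta_k\|^2$ yields
$$V_{k+1}+a_k\|\Delta_k-\varepsilon_k\|^2\le V_k+a_k\|\varepsilon_k\|^2+2(k+1)\langle h_k,\varepsilon_k\rangle.$$

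Write $\Gamma_k=(k+1)\|h_k\|$ and $\Gamma=\max_{k<n}\Gamma_k$. From $\langle h_k,w_k-w^*\rangle\ge\|h_k\|^2$ we get $V_k\ge\Gamma_k^2-2\delta\Gamma_k$. Summing the last display gives, for every $l<n$,
$$(\Gamma_l-\delta)^2+\sum_{k<l}a_k\|\Delta_k-\varepsilon_k\|^2\le\delta^2+\mathcal E^2+2\Gamma\mathcal E.\tag{13}$$
At the index attaining $\Gamma$, this implies $\Gamma^2\le2(\delta+\mathcal E)\Gamma+\mathcal E^2$, and (i) follows.

By (i), the right side of (13) is at most $(\delta+3\mathcal E)^2$. Moreover $\|\pi_0\|=\|h_0\|\le\delta$, $\pi_{k+1}=(\Delta_k-\varepsilon_k)+2\varepsilon_k$ and $a_{k+1}\le3a_k$. Taking $l=n-1$ gives
$$\mathcal P^2\le2\delta^2+3(\delta+5\mathcal E)^2\le(3\delta+9\mathcal E)^2,$$
which is (ii). ∎

**Lemma 7 (Gap certificate).** *Let Assumptions 1–3 hold with $D=1$. If $p,u\in L^2(P;\mathbb R^d)$ and $u(\xi)\in A_\xi(p(\xi))$ almost surely, then*
$$\operatorname{DualGap}(Pp)\le\|Pu\|+\langle u,p-Pp\rangle+\sqrt2\,\sigma\|p-Pp\|.$$
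*Moreover, $\operatorname{DualGap}$ is $\sqrt2G$-Lipschitz on $\mathcal Z$.*

*Proof.* Fix $z'=(x',y')\in\mathcal Z$. The function $\phi_\xi(x,y)=f(x,y',\xi)-f(x',y,\xi)$ is convex on $\mathcal Z$. At $Pp=(\bar x,\bar y)$ it has a subgradient $\psi(\xi)$ made of the $x$-part of $g((\bar x,y'),\xi)$ and the $y$-part of $g((x',\bar y),\xi)$. By Assumption 3, $\|\psi-P\psi\|\le\sqrt2\sigma$.

Convexity and (6) give
$$\phi_\xi(Pp)\le\langle u(\xi),p(\xi)-z'\rangle+\langle\psi(\xi),Pp-p(\xi)\rangle.$$
Integrate, using that $Pp-p$ has mean zero:
$$F(\bar x,y')-F(x',\bar y)\le\langle Pu,Pp-z'\rangle+\langle u,p-Pp\rangle+\langle\psi-P\psi,Pp-p\rangle.$$
Apply the Cauchy–Schwarz inequality to the first and last terms, and maximize over $z'$. This proves the inequality.

The same construction shows that $\int\phi_\xi\,dP$ has a subgradient of norm at most $\sqrt2G$ at every point of $\mathcal Z$. The duality gap is a maximum of such functions, so it is $\sqrt2G$-Lipschitz. ∎
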